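# Personalized Federated Instrumental Variable Analysis: Exact Limits with Finitely Many Records per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated instrumental variable (IV) analysis learns a causal response from confounded data held by many clients. Its existing guarantees need clients that are large and nearly alike. This paper treats clients that hold a fixed number $n$ of records, have arbitrary data distributions, and personalize the response. When personalization acts through a head in any compact set $\mathcal A\subset\mathbb R^q$, we find all moment conditions that are valid at every client. We determine the exact local minimax risk for the shared parameter and show that the equilibrium of a federated zero-sum game attains it. For unconstrained heads and relevant instruments, $2q+2$ records per client identify whatever infinitely many would, while $2q+1$ may reveal nothing. As $n$ grows, the information per record increases to the clients' average efficient information, computed for the Zariski closure of $\mathcal A$. Finally, if the personalized responses have affine dimension at least $n$, identification fails arbitrarily close to every noisy population. One personal bias inside a ReLU unit therefore defeats every finite $n$.

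## 1 Introduction

Consider many clinics that estimate the effect of a treatment together. Unrecorded severity confounds treatment and outcome, so each clinic uses an instrument, such as a randomized encouragement. The effect of the encouragement varies between clinics, and so does part of the response to treatment. Each clinic sees too few patients to learn either on its own.

Geetika, Tyagi and Chatterjee (2025) introduced federated IV analysis. They adapted the zero-sum game that Bennett et al. (2019) built on the generalized method of moments (GMM) of Hansen (1982). Their consistency theorem needs growing local samples. It also needs each client's equilibrium error, which is driven by heterogeneity, to stay below half its identification gap at every scale. The clinics above meet neither condition. Three questions arise:

- (A) Which moment conditions hold at every client, whatever its distribution and personal parameters?
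- (B) What accuracy is possible, and does a federated game reach it?
- (C) How much can a client with $n$ records personalize?

The contributions are as follows.

1. We describe every valid moment condition, for heads constrained to an arbitrary compact set (Theorem 1).
2. We find the local minimax risk, including its constant, and attain it with a federated game. The lower bound holds even for a server that sees all raw records (Theorem 2).
3. We show that $n$ must exceed the affine dimension of the personalized responses, however few personal parameters there are (Theorem 3).
4. We find the limit of the information as $n$ grows, and the sharp threshold $2q+2$ for unconstrained heads (Theorem 4).

### 1.1 Related work

Chamberlain (1987) obtained the efficiency bound for conditional moment restrictions in one population. We follow him in measuring risk over neighbourhoods. Many small clients pose the incidental parameter problem of Neyman and Scott (1948). Chamberlain (1992) found the bound with unit-specific coefficients on *exogenous* regressors. Bonhomme (2012) removes unit effects from parametric likelihoods, and Argañaraz and Escanciano (2025) characterize orthogonal moments in more general latent variable models through functional equations. Bonhomme et al. (2026) combine several records of a unit to reduce the bias in moment models to any fixed power of $1/n$.

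Without personalization, building an instrument from the other records is the jackknife idea of Angrist et al. (1999). Van der Laan et al. (2025) develop it, with an efficiency theory, for a common nonparametric response and many small instrument cells. Personal heads and client clusters are standard in federated learning (Collins et al., 2021; Ghosh et al., 2020). Aliakbarpour et al. (2023) found a sharp number of samples per task for noiseless halfspaces over a shared representation.

This paper differs in two respects:

- (a) The personalized regressors are endogenous, and each client's whole distribution is a nuisance parameter. To our knowledge, no efficiency bound was known in this setting at fixed $n$.
- (b) Eliminating unknowns by determinants or products is classical. We prove that elimination loses no information.

The main tool is a constrained version of the signed de Finetti theorem (Kerns and Székely, 2006; Janson et al., 2016). The ridge weighting follows Carrasco and Florens (2000) and Bennett and Kallus (2023).

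## 2 Preliminaries

A record is $W=(Z,X,Y)\in\mathcal W=\mathcal Z\times\mathcal X\times[-B,B]$, with instrument $Z$, treatment $X$ and outcome $Y$. The spaces $\mathcal Z$, $\mathcal X$ and the set $\mathcal A$ of personal parameters are compact metric spaces. The shared parameter lies in a compact convex set $\Theta\subset\mathbb R^d$, and $\theta_0$ is an interior point. The response $G:\mathcal X\times\Theta\times\mathcal A\to(-B,B)$ is known and continuous.

A **$\theta$-client** is a pair $(P,\alpha)$, with $P$ any law on $\mathcal W$, such that

$$\mathbb E_P[\varepsilon\mid Z]=0,\qquad \varepsilon=Y-G(X;\theta,\alpha).\tag{1}$$

Write $\sigma^2(Z)=\mathbb E_P[\varepsilon^2\mid Z]$. The client holds $S=(W_1,\dots,W_n)\sim P^{\otimes n}$. There are $N$ clients with independent datasets $S^1,\dots,S^N$, and $N\to\infty$ with $n$ fixed.

A **$\theta$-population** is a probability measure on $\theta$-clients. Pairs $(P,\alpha)$ form a compact metric space under weak convergence, and populations are compared in the bounded-Lipschitz distance. For a finite signed measure $\Lambda$ on clients, put

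$$M_\Lambda=\int P^{\otimes n}\,d\Lambda .$$

Norms of measures are total variation norms. Unless stated otherwise, $\mathbb E$ averages over a client from a reference population $\Pi$ and over its records. Conditional expectations are chosen jointly measurable in $(P,\alpha,z)$.

**Assumption 1 (Heads).** $\mathcal A\subset\mathbb R^q$ with $q\ge0$, and $G(x;\theta,a)=g(x;\theta)+a^\top\phi(x;\theta)$. The functions $g,\phi$ and their first two $\theta$-derivatives are jointly continuous. The coordinates of $\phi(\cdot;\theta_0)$ are linearly independent.

**Assumption 2 (Noise).** $\Pi$ is a $\theta_0$-population, and $\sigma^2(Z)$ is almost surely bounded below by a positive constant.

No similarity, overlap or density is assumed for the clients' laws.

## 3 Personalized Federated Generalized Method of Moments

Assumption 1 holds in this section.

### 3.1 Client-local moment conditions

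Put

$$A(w;\theta)=\big(y-g(x;\theta),\ \phi(x;\theta)\big)\in\mathbb R^{q+1},\qquad H_a=\{(a^\top u,u):u\in\mathbb R^q\}.$$

Condition (1) says that $\mathbb E_P[A\mid Z]$ lies in the unknown hyperplane $H_\alpha$. Let $\Omega_m$ be the space of $m$-linear forms on $\mathbb R^{q+1}$ that vanish on $H_a\times\dots\times H_a$ for every $a\in\mathcal A$. For example, $\det\in\Omega_{q+1}$. Fix a basis of each $\Omega_m$.

A **critic** $f$ of order $n$ assigns a continuous function $f_\omega:\mathcal Z^m\times\mathcal W^{n-m}\to\mathbb R$ to each basis form $\omega\in\Omega_m$, $1\le m\le n$. Its moment function is

$$h_f(S;\theta)=\operatorname{Sym}\sum_\omega \omega\big(A(W_1;\theta),\dots,A(W_m;\theta)\big)\,f_\omega(Z_1,\dots,Z_m,W_{m+1},\dots,W_n),\tag{2}$$

where $\operatorname{Sym}$ averages over permutations of the records. Given the arguments of $f_\omega$, the arguments of $\omega$ are independent with means in $H_\alpha$. Hence

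$$\mathbb E_P\,h_f(S;\theta)=0\quad\text{for every }\theta\text{-client}.\tag{3}$$

When $\theta$ is omitted, functions and their gradients are evaluated at $\theta_0$.

### 3.2 The federated game

Choose critics $f_1,f_2,\dots$ with uniformly dense span and $\|f_j\|_\infty\le2^{-j}$. Let $K_N\to\infty$ at any speed and let $\lambda_N=N^{-1/5}$. Define

$$\mathbf h^i(\theta)=\big(h_{f_j}(S^i;\theta)\big)_{j\le K_N},\qquad \hat\psi(\theta)=\frac1N\sum_i\mathbf h^i(\theta),\qquad \tilde\theta\in\arg\min_\Theta|\hat\psi|^2 .$$

Client $i$ has the payoff

$$U^i(\theta,\tau)=\tau^\top\mathbf h^i(\theta)-\tfrac14\big(\tau^\top\mathbf h^i(\tilde\theta)\big)^2-\tfrac{\lambda_N}{4}|\tau|^2,\qquad\tau\in\mathbb R^{K_N}.$$

Let $(\hat\theta,\hat\tau)$ be a measurably chosen solution of

$$\min_{\theta\in\Theta}\max_\tau\ U(\theta,\tau),\qquad U=\frac1N\sum_iU^i.\tag{4}$$

The pilot $\tilde\theta$ solves the same game without the middle term. No personal parameter is ever estimated.

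## 4 Federated Equilibrium Solutions

All proofs are in the Appendix.

### 4.1 Completeness and efficiency

**Theorem 1 (Completeness).** *Let Assumption 1 hold.*

*(a) A continuous symmetric function on $\mathcal W^n$ has mean zero under every $\theta_0$-client if and only if it equals $h_f$ for some critic $f$.*

*(b) There are $c,C>0$ with the following property. Let $\nu$ be a symmetric finite signed measure on $\mathcal W^n$ with $\int h_f\,d\nu=0$ for all $f$. Then $\nu=M_\Lambda$ for a signed measure $\Lambda$ on $\theta_0$-clients with $\sigma^2\ge c$, and $\|\Lambda\|\le C\|\nu\|$.*

**Definition 1 (Information).** The information per record is the symmetric matrix $J_n$ given by

$$v^\top J_nv=\sup_f\Big\{-2\,\mathbb E[v^\top\nabla_\theta h_f]-n\,\mathbb E[h_f^2]\Big\}.\tag{5}$$

Under Assumptions 1 and 2 this is a finite quadratic form (Appendix A.3). Call $\Pi$ **identified** if $J_n\succ0$ and $\theta_0$ is the only $\theta\in\Theta$ with $\mathbb E h_f(S;\theta)=0$ for all $f$.

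**Definition 2 (Local risk).** Let $\ell\ge0$ be bounded and continuous, with convex symmetric sublevel sets. For an estimator $T$ based on all $Nn$ records, put

$$R_{N,\delta}(T)=\sup\ \mathbb E\,\ell\big(\sqrt{Nn}\,(T-\theta)\big).$$

The supremum is over $|\theta-\theta_0|\le\delta$ and all fixed lists of $N$ $\theta$-clients whose empirical distribution is within $\delta$ of $\Pi$. The expectation is over their records.

**Theorem 2 (Efficiency).** *Let Assumptions 1 and 2 hold.*

*(a) For every sequence of estimators $T_N$ and all $\delta,\eta>0$,*

$$\liminf_N R_{N,\delta}(T_N)\ \ge\ \mathbb E\,\ell\big(\mathcal N(0,(J_n+\eta I)^{-1})\big).$$

*(b) If $\Pi$ is identified, the equilibrium of (4) attains this bound as $\eta\downarrow0$:*

$$\lim_{\delta\downarrow0}\limsup_N R_{N,\delta}(\hat\theta)=\mathbb E\,\ell\big(\mathcal N(0,J_n^{-1})\big).$$

*If, in addition, clients are drawn independently from $\Pi$, then $\sqrt{Nn}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,J_n^{-1})$.*

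**Remark 1.** For fixed $\tilde\theta$, equation (3) makes $(\theta_0,0)$ an exact saddle point of every client's expected payoff. No bound on gradient or Hessian dissimilarity is needed.

### 4.2 How many records a client needs

The next theorem applies to any continuous $G$.

**Theorem 3 (Impossibility).** *Let Assumption 2 hold. Suppose that $\{G(\cdot;\theta_0,a):a\in\mathcal A\}$ contains $n+1$ affinely independent functions. For every $\delta>0$ and every $\theta$ close enough to $\theta_0$, there are a $\theta_0$-population $\Pi'$ and a $\theta$-population $\Pi''$, both within $\delta$ of $\Pi$, such that*

$$M_{\Pi'}=M_{\Pi''}.$$

*Hence no estimator is consistent at all populations in a neighbourhood of $\Pi$.*

Return to Assumption 1. Let $p_1,\dots,p_L$, of degree at most $k$, generate the ideal of real polynomials that vanish on $\mathcal A$. Take $L=k=0$ if this ideal is zero, as it is when $\mathcal A$ has interior. The real Zariski closure of $\mathcal A$ and its tangent spaces are

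$$\bar{\mathcal A}=\{a:p_l(a)=0\ \ \forall l\},\qquad \mathcal T_a=\{t\in\mathbb R^q:t^\top\nabla p_l(a)=0\ \ \forall l\}.$$

For a $\theta_0$-client put $F(Z)=\mathbb E_P[\phi(X;\theta_0)\mid Z]$ and $D(Z)=\mathbb E_P[\nabla_\theta G(X;\theta_0,\alpha)\mid Z]$. Define

$$v^\top J_\infty v=\int\min_{t\in\mathcal T_\alpha}\mathbb E_P\!\left[\frac{(v^\top D-t^\top F)^2}{\sigma^2}\right]d\Pi .$$

The integrand is Chamberlain's information for one client whose head may move along $\mathcal T_\alpha$.

**Assumption 3 (Relevance).** For each $\theta$ and $\Pi$-almost every client, the coordinates of $\mathbb E_P[\phi(X;\theta)\mid Z]$ are linearly independent in $L^2(P)$.

**Theorem 4 (Limit and threshold).** *Let Assumptions 1–3 hold.*

*(a) $J_n\preceq J_{n+1}$ for all $n$, and $J_n\to J_\infty$.*

*(b) Let $n\ge2\max\{q+1,qk\}$. Then $\ker J_n=\ker J_\infty$. Moreover, $\mathbb Eh_f(S;\theta)=0$ for all $f$ if and only if almost every client's law satisfies (1) at $\theta$ with some head in $\bar{\mathcal A}$.*

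*(c) For $\mathcal A$ with interior, the resulting threshold $2q+2$ is sharp. For every $q$ there are a linear model and populations for $\theta=1$ and $\theta=-1$ that satisfy the assumptions and have the same data law whenever $n\le2q+1$. In both populations, the law $P$ of every single client determines $\theta$.*

**Remark 2.** The spaces $\Omega_m$ depend on $\mathcal A$ only through $\bar{\mathcal A}$. Heads on an arc of the curve $(t,e^t)$ thus cost exactly as much information as two free parameters, for every $n$. Heads on the parabola $(t,t^2)$ cost one parameter in the limit.

**Remark 3.** Theorem 2(b) covers fixed lists of clients, so a large client may be split into several small ones. By Theorem 4(a), the variance $J_\infty^{-1}$ can therefore be approached for an identified population whenever the local sample size diverges, however slowly relative to $N$.

### 4.3 Limit points of FedGDA

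Federated gradient descent ascent (FedGDA) with one local step is gradient descent ascent on $U$. Each client sends $d+K_N$ numbers per round.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $\Pi$ be identified. Suppose that the true parameters tend to $\theta_0$ and the clients' empirical distributions tend to $\Pi$. With probability tending to one, $(\hat\theta,\hat\tau)$ is a stationary point of $U$ at which $\nabla^2_{\tau\tau}U\prec0$ and the Schur complement of this block is positive definite.*

By Jin et al. (2020), such a point is a strict local minimax point. It is also linearly stable for the descent ascent flow once the ascent is fast enough relative to the descent.

## 5 Examples

**No personalization.** For $q=0$, each residual in (2) multiplies a function of its own instrument and the other records. In the populations of Theorem 4(c), the pooled moments $\mathbb E[f(Z)(Y-\theta X)]$ vanish at every $\theta$. The shared critic $f(Z)$ of Geetika et al. (2025) then identifies nothing, whatever $n$ is. Game (4) needs only two records.

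**A personal last layer.** If $\mathcal A$ has interior, identification fails near every noisy population for $n\le q$. For $n\ge2q+2$, Theorem 4(b) applies, and its proof uses only the determinant.

**Clusters.** The choice $\mathcal A=\{0,\mathbf e_1,\dots,\mathbf e_q\}$ gives $q+1$ response functions with unknown client membership. Take the $q+1$ cluster residuals as coordinates on $\mathbb R^{q+1}$. Then $\Omega_m$ is spanned by the products of residuals that use every cluster. Theorem 2 says that these products are fully efficient.

**Sparse heads.** Heads with one nonzero coordinate already span $\mathbb R^q$. By Theorem 3, sparsity does not relax the requirement $n>q$.

**A personal hidden bias.** Let $G=\theta x+\max(x-a,0)$ on $\mathcal X=[0,1]$, with $a\in[\frac14,\frac34]$. Hinges with distinct knots are linearly independent. Theorem 3 therefore applies for every $n$, although each client has one personal parameter.

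## An Open Problem

Theorem 4(b) is shown to be sharp only for unconstrained heads. The exact threshold for a general algebraic set, such as a set of low-rank adapters, remains open. The results also assume bounded outcomes and a head set that does not depend on $\theta$, and they do not give global convergence of FedGDA.

# Appendix

## A Proofs

We use three classical results.

- **Hájek's theorem** (van der Vaart, 1998, Theorem 8.11). Suppose an i.i.d. model is differentiable in quadratic mean at $\theta_0$ with information $\mathcal I\succ0$. For every neighbourhood $O$ of $\theta_0$ and all estimators, $\liminf_N\sup_{\theta\in O}\mathbb E_\theta\ell(\sqrt N(T_N-\theta))\ge\mathbb E\ell(\mathcal N(0,\mathcal I^{-1}))$.
- **Anderson's lemma** (ibid., Lemma 8.5). It implies that $\mathbb E\ell(\mathcal N(0,\Sigma))$ is nondecreasing in $\Sigma$.
- **Hoeffding (1948, Theorem 5.2).** For a U-statistic $U_n$ with square-integrable symmetric kernel $h$ of order $m$, the sequence $n\operatorname{Var}U_n$ is nonincreasing with limit $m^2\operatorname{Var}\mathbb E[h\mid W_1]$.

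### A.1 Two lemmas

**Lemma 1 (Tilting).** *Let $\kappa(\theta)=\sup_{x,a}|G(x;\theta,a)-G(x;\theta_0,a)|$ be small enough in terms of $c$ and $B$. Every $\theta_0$-client with $\sigma^2\ge c$ can be mapped measurably to a $\theta$-client $(P_\theta,\alpha)$ with $|dP_\theta/dP-1|\le C\kappa(\theta)$. Under Assumption 1, uniformly over such clients and their records,*

$$\frac{dP_\theta}{dP}=1+(\theta-\theta_0)^\top s(W)+O(|\theta-\theta_0|^2),\qquad s(W)=\frac{\varepsilon D(Z)}{\sigma^2(Z)}.$$

*Proof.* Let $\Delta=G(X;\theta,\alpha)-G(X;\theta_0,\alpha)$. Set

$$\frac{dP_\theta}{dP}=1+t\varepsilon,\qquad t=\frac{\mathbb E_P[\Delta\mid Z]}{\sigma^2-\mathbb E_P[\varepsilon\Delta\mid Z]}.$$

For small $\kappa$ this is positive, and it has conditional mean one. Also $\mathbb E_P[(\varepsilon-\Delta)(1+t\varepsilon)\mid Z]=0$. The estimates follow from $|\varepsilon|\le2B$ and Taylor's theorem. ∎

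Under Assumption 1, write $\bar A(z)=(\alpha^\top F(z),F(z))=\mathbb E_P[A\mid Z=z]$ and $\mathbf e_0=(1,0,\dots,0)$. For a function $e$ on $\mathcal Z$ and $\omega\in\Omega_m$, put

$$\partial_e\omega=\sum_{j=1}^m e(Z_j)\,\omega\big(\bar A(Z_1),\dots,\mathbf e_0,\dots,\bar A(Z_m)\big),$$

with $\mathbf e_0$ in position $j$. This is the derivative of $\omega(\bar A(Z_1),\dots,\bar A(Z_m))$ when $\bar A$ moves in the direction $e\,\mathbf e_0$.

**Lemma 2 (Projection).** *For every critic there is a bounded function $b_f(P,\alpha,z)$, linear in $f$, such that for every $\theta_0$-client and square-integrable $e(Z)$,*

$$n\,\mathbb E_P[h_f\mid W_1]=\varepsilon_1b_f(Z_1),\qquad \mathbb E_P[e\,b_f]=\sum_\omega\mathbb E_P[\partial_e\omega\,f_\omega],\qquad \mathbb E_P\nabla_\theta h_f=-\mathbb E_P[b_fD].$$

*Proof.* Consider one summand $\omega f_\omega$ of (2) before symmetrization. For $j>m$, its conditional mean given $W_j$ is zero, as in (3). For $j\le m$ we have $A(W_j)-\varepsilon_j\mathbf e_0\in H_\alpha$. So its conditional mean given $W_j$ is

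$$\varepsilon_j\,\mathbb E_P\big[\omega(\bar A(Z_1),\dots,\mathbf e_0,\dots,\bar A(Z_m))\,f_\omega\ \big|\ Z_j\big].$$

Define $b_f(z)$ as the sum over $j$ and $\omega$ of the last expectations at $Z_j=z$. This gives the first two identities.

Likewise, the derivative of $A(W_j;\theta)$ in direction $v$ equals $-v^\top\nabla_\theta G(X_j;\theta_0,\alpha)\,\mathbf e_0$ plus a vector in $H_\alpha$. Hence

$$\mathbb E_P\big[v^\top\nabla_\theta\,\omega(A(W_1),\dots,A(W_m))\ \big|\ Z_1,\dots,Z_m\big]=-\partial_{v^\top D}\,\omega,\tag{6}$$

and the third identity follows from the second. ∎

### A.2 Proof of Theorem 1

We construct finitely many continuous functions $c_j$ on $\mathcal W^n$, and continuous maps $Q_j$ from $\mathcal W^n$ to $\theta_0$-clients with $\sigma^2\ge c$, with the following property. Every bounded Borel symmetric $h$ satisfies

$$h(\mathbf w)=h_f(\mathbf w)+\sum_jc_j(\mathbf w)\,\mathbb E_{Q_j(\mathbf w)}h\tag{7}$$

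for some bounded Borel critic $f$, which is continuous if $h$ is. The $c_j$ and $Q_j$ do not depend on $h$.

**Step 1: split each record.** Write $w=(z,\xi)$ with $\xi=(x,y)$. The coordinates of $A(\xi)$ are linearly independent. So there are $q+1$ points, called anchors, whose $A$-values form a basis of $\mathbb R^{q+1}$. For $u\in\mathbb R^{q+1}$, let $\mathsf L(u)$ be the signed measure on the anchors with $\int A\,d\mathsf L(u)=u$. Then

$$\delta_\xi=\mathsf L(A(\xi))+\mathsf R(\xi),\qquad\int A\,d\mathsf R(\xi)=0 .$$

Write $h[\mu_1,\dots,\mu_n]$ for the integral of $h$ against $\mu_1\otimes\dots\otimes\mu_n$. This is symmetric and multilinear. Expanding $h[\delta_{w_1},\dots,\delta_{w_n}]$ gives

$$h(\mathbf w)=\operatorname{Sym}\sum_{m=0}^n\binom nm\,T_m\big(A(\xi_1)\otimes\dots\otimes A(\xi_m)\big),\tag{8}$$

where $T_m$ is the linear functional defined by

$$T_m(u_1\otimes\dots\otimes u_m)=h\big[(\delta_{z_j}\otimes\mathsf L(u_j))_{j\le m},\ (\delta_{z_j}\otimes\mathsf R(\xi_j))_{j>m}\big].$$

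It depends on $\mathbf w$ only through $(z_1,\dots,z_m,w_{m+1},\dots,w_n)$.

**Step 2: split the tensor.** Let $\mathcal K_m=\sum_{a\in\mathcal A}H_a^{\otimes m}$, with $\mathcal K_0=\mathbb R$. Its annihilator is $\Omega_m$. Choose tensors $t_\omega$ dual to the basis of $\Omega_m$. Every tensor $t$ is then $\sum_\omega\omega(t)t_\omega$ plus an element of $\mathcal K_m$ that depends linearly on $t$. In (8), the first part contributes $h_f$ with $f_\omega=\binom nmT_m(t_\omega)$.

The space $\mathcal K_m$ has a finite basis of elementary tensors, each having all its factors in one $H_a$. Expanding the second part in this basis leaves finitely many terms of the form

$$c(\mathbf w)\,h[\delta_{z_1}\otimes\mu_1,\dots,\delta_{z_n}\otimes\mu_n].\tag{9}$$

Here $c$ is continuous. Each $\mu_j$ is either $\mathsf R(\xi_j)$ or $\mathsf L(u)$ with $u\in H_a$, for one $a$ common to the term. Thus every $\mu_j$ integrates $\varepsilon_a=y-G(x;\theta_0,a)$ to zero, has norm at most a constant $C_0$, and is negative only on anchors.

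**Step 3: polarize into clients.** Fix $x_*\in\mathcal X$. The residual $\varepsilon_a$ is positive at $(x_*,B)$ and negative at $(x_*,-B)$. Put unit mass on each anchor and add suitable positive masses at these two points. This gives a positive measure $\beta$ with $\int\varepsilon_a\,d\beta=0$ and $\int\varepsilon_a^2\,d\beta>0$. For $E\subset\{1,\dots,n\}$ let

$$\mu^E=\sum_{j=1}^n\delta_{z_j}\otimes\big((C_0+1)\beta+1_{j\in E}\,\mu_j\big).$$

Each measure in parentheses dominates $\beta$, has bounded mass, and integrates $\varepsilon_a$ to zero. So $\mu^E/\|\mu^E\|$, with head $a$, is a $\theta_0$-client whose conditional variance is bounded below uniformly in $\mathbf w$. This remains true when some $z_j$ coincide. By inclusion–exclusion,

$$n!\,h[\delta_{z_1}\otimes\mu_1,\dots,\delta_{z_n}\otimes\mu_n]=\sum_E(-1)^{n-|E|}\,h[\mu^E,\dots,\mu^E],$$

because every term in the expansion that omits some $\mu_j$ cancels. Substituting in (9) proves (7).

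**Step 4: conclude.** Part (a) follows from (3) and (7).

For (b), symmetry and the hypothesis show that the image of $\omega(A(w_1),\dots,A(w_m))\,d\nu$ on $\mathcal Z^m\times\mathcal W^{n-m}$ annihilates continuous functions. So this image is zero, and $\int h_f\,d\nu=0$ for bounded Borel critics too. Let $\Lambda$ be the sum of the images of $c_j\,d\nu$ under $Q_j$. Then $\|\Lambda\|\le C\|\nu\|$. By (7), the symmetric measures $\nu$ and $M_\Lambda$ agree on symmetric functions, so they are equal. ∎

### A.3 Proof of Theorem 2(a)

**Step 1: the efficient score.** Let $\bar s=\mathbb E[\sum_js(W_j)\mid S]$, which is bounded and symmetric. Lemma 2 gives

$$\mathbb E[h_f\bar s]=\mathbb E[\varepsilon\, b_f\,s]=\mathbb E[b_fD]=-\mathbb E\nabla_\theta h_f .$$

Let $s^*$ be the coordinatewise projection of $\bar s$ on the closure of $\{h_f\}$ in $L^2(M_\Pi)$. Then (5) reads $nJ_n=\mathbb E[s^*s^{*\top}]$.

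**Step 2: a least favourable family.** The measures $\nu_l=(s_l^*-\bar s_l)M_\Pi$, $l\le d$, are symmetric, have total mass zero, and annihilate every $h_f$. By Theorem 1(b), $\nu_l=M_{\Lambda_l}$. Put $\Gamma=\sum_l|\Lambda_l|$. For $\zeta>0$ define

$$\Pi^\zeta=\frac{\Pi+\zeta\Gamma}{1+\zeta\|\Gamma\|},\qquad r_l=\frac{d\Lambda_l}{d(\Pi+\zeta\Gamma)}.$$

Then $|r_l|\le1/\zeta$ and $\int r_l\,d\Pi^\zeta=0$. For $\theta$ near $\theta_0$, draw a client from the probability measure $(1+(\theta-\theta_0)^\top r)\Pi^\zeta$ and tilt it by Lemma 1. This defines a $\theta$-population $\Pi_\theta^\zeta$.

**Step 3: its information.** With respect to $M_{\Pi^\zeta}$, the data law of $\Pi_\theta^\zeta$ has density

$$1+(\theta-\theta_0)^\top s^\zeta+O(|\theta-\theta_0|^2),\qquad s^\zeta=\mathbb E_{\Pi^\zeta}\Big[r+\sum_js(W_j)\ \Big|\ S\Big].$$

For fixed $\zeta$, the score is bounded and the remainder is uniform. So the family is differentiable in quadratic mean.

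Define $\bar s^\Gamma$ like $\bar s$, with $\Gamma$ in place of $\Pi$. It is bounded and does not depend on $\zeta$. As measures,

$$s^\zeta\,(M_\Pi+\zeta M_\Gamma)=\nu+\bar s\,M_\Pi+\zeta\bar s^\Gamma M_\Gamma=s^*M_\Pi+\zeta\bar s^\Gamma M_\Gamma .$$

Thus $s^\zeta$ is pointwise a convex combination of $s^*$ and $\bar s^\Gamma$. Jensen's inequality gives

$$\int(v^\top s^\zeta)^2\,dM_{\Pi^\zeta}\le n\,v^\top J_nv+C\zeta|v|^2 .$$

**Step 4: the risk.** Choose $\zeta$ small, and then a neighbourhood $O$ of $\theta_0$ of radius at most $\delta$. Do this so that $C\zeta\le n\eta$ and every $\Pi_\theta^\zeta$, $\theta\in O$, is within $\delta/2$ of $\Pi$. Attach to each dataset an independent Gaussian shift observation that raises the information to exactly $n(J_n+\eta I)$. The estimator $T_N$ ignores it. Hájek's theorem now gives the claimed bound for clients drawn independently from $\Pi_\theta^\zeta$.

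On a compact metric space, empirical measures converge in probability uniformly over the sampled law. So the drawn list is within $\delta$ of $\Pi$ with probability $1-o(1)$, uniformly on $O$. Conditioning on the list bounds the risk for drawn clients by $R_{N,\delta}(T_N)+o(1)$, since $\ell$ is bounded. ∎

### A.4 Proofs of Theorem 2(b) and Proposition 1

Take any $\theta_N\to\theta_0$ and any lists of $\theta_N$-clients whose empirical distributions tend to $\Pi$, possibly along a subsequence of $N$. We show that $\sqrt{Nn}(\hat\theta-\theta_N)$ is tight and that each limit law is $\mathcal N(0,\Sigma)$ with $\Sigma\preceq J_n^{-1}$. By Anderson's lemma and a diagonal argument, this gives the upper bound on the risk. Part (a) then gives equality.

**Step 1: rates.** Regard $\mathbf h^i$ as an element of $\ell^2$. It and its first two derivatives are bounded uniformly in $N$. Let $\psi(\theta)=(\mathbb Eh_{f_j}(S;\theta))_{j\ge1}$.

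Averages of independent bounded Hilbert space vectors are within $O_p(N^{-1/2})$ of their means. Also $N^{-1}\sum_iP_i^{\otimes n}\to M_\Pi$ weakly. By equicontinuity, $\hat\psi\to\psi$ and $\nabla\hat\psi\to\nabla\psi$ uniformly in probability.

Identification says that $\psi$ vanishes only at $\theta_0$ and that $\nabla\psi(\theta_0)$ is injective. Use the derivative near $\theta_0$ and compactness elsewhere. With probability tending to one,

$$|\hat\psi(\theta)-\hat\psi(\theta_N)|\ge c\,|\theta-\theta_N|\quad\text{for all }\theta\in\Theta.\tag{10}$$

By (3), $\hat\psi(\theta_N)=O_p(N^{-1/2})$. Hence $\tilde\theta-\theta_N=O_p(N^{-1/2})$.

Let $\hat{\mathcal C}=N^{-1}\sum_i\mathbf h^i(\tilde\theta)\mathbf h^i(\tilde\theta)^\top$, and let $\mathcal C_N$ be the covariance of $\sqrt N\hat\psi(\theta_N)$. Each $\mathbf h^i(\theta_N)$ is centred, so $\|\hat{\mathcal C}-\mathcal C_N\|=O_p(N^{-1/2})$. Put

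$$\hat V=(\hat{\mathcal C}+\lambda_NI)^{-1},\qquad V_N=(\mathcal C_N+\lambda_NI)^{-1}.$$

Both lie between $cI$ and $N^{1/5}I$, and $\|\hat V-V_N\|=O_p(N^{-1/10})$.

Since $\max_\tau U=\hat\psi^\top\hat V\hat\psi$, comparison with $\theta_N$ gives $\hat\psi(\hat\theta)=O_p(N^{-2/5})$. By (10), $\hat\theta-\theta_N=O_p(N^{-2/5})$.

**Step 2: linearization.** Let $\dot\psi_N$ be the mean of $\nabla\hat\psi(\theta_N)$, and put $\mathcal I_N=\dot\psi_N^\top V_N\dot\psi_N$. Then $\mathcal I_N\succeq cI$ for large $N$. On the segment from $\theta_N$ to $\hat\theta$ we have $\nabla\hat\psi=\dot\psi_N+O_p(N^{-2/5})$. With probability tending to one $\hat\theta$ is interior, and the first-order condition gives

$$(\mathcal I_N+o_p(1))(\hat\theta-\theta_N)=-\dot\psi_N^\top V_N\hat\psi(\theta_N)+o_p(N^{-1/2}).$$

The vector $-\sqrt N\,\mathcal I_N^{-1}\dot\psi_N^\top V_N\hat\psi(\theta_N)$ is a sum of independent centred terms of size $O(N^{-3/10})$. Its covariance is at most $\mathcal I_N^{-1}$, because $V_N\mathcal C_NV_N\preceq V_N$. It is therefore tight and differs from $\sqrt N(\hat\theta-\theta_N)$ by $o_p(1)$. By Lindeberg's theorem, it is asymptotically normal along any subsequence on which its covariance converges.

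**Step 3: the variance.** We have

$$v^\top\mathcal I_Nv=\sup_\tau\big\{2\tau^\top\dot\psi_Nv-\tau^\top\mathcal C_N\tau-\lambda_N|\tau|^2\big\}.\tag{11}$$

Let $v_N\to v$, fix a finitely supported $\tau$, and pass to the limit. Since the $f_j$ have dense span, this gives $\liminf v_N^\top\mathcal I_Nv_N\ge n\,v^\top J_nv$. Hence $\mathcal I_N\succeq nJ_n-o(1)I$, and $\Sigma\preceq J_n^{-1}$.

For clients drawn independently from $\Pi$, apply the same steps to the i.i.d. datasets. At the maximizer $\tau_N=V_N\dot\psi_Nv$, (11) is now at most $n\,v^\top J_nv-\lambda_N|\tau_N|^2$. So $\mathcal I_N\to nJ_n$ and $\lambda_N|\tau_N|^2\to0$. Then

$$\tau_N^\top\mathcal C_N\tau_N=v^\top\mathcal I_Nv-\lambda_N|\tau_N|^2\to n\,v^\top J_nv,$$

which gives $\Sigma=J_n^{-1}$.

**Step 4: Proposition 1.** An interior solution is stationary, and $\nabla^2_{\tau\tau}U=-\frac12\hat V^{-1}\prec0$. The Schur complement is the Hessian of $\hat\psi^\top\hat V\hat\psi$ at $\hat\theta$. Since $\hat V\hat\psi(\hat\theta)=O_p(N^{-1/5})$, it equals $2\mathcal I_N+o_p(1)$. This is positive definite with probability tending to one. ∎

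### A.5 Proof of Theorem 3

Let $g_0,\dots,g_n$ be affinely independent responses at $\theta_0$. Consider the auxiliary model with $g=g_0$, $\phi_j=g_j-g_0$ and heads $\{0,\mathbf e_1,\dots,\mathbf e_n\}$. It satisfies Assumption 1, and its clients are $\theta_0$-clients of the original model.

Its $n+1$ hyperplanes $H_a$ are the coordinate hyperplanes of some basis of $\mathbb R^{n+1}$. Any $m\le n$ basis vectors lie in one of them, so $\Omega_m=\{0\}$ for $m\le n$. By Theorem 1(b), *every* symmetric finite signed measure $\nu$ equals $M_\Lambda$, where $\|\Lambda\|\le C\|\nu\|$ and the conditional variances have a uniform lower bound.

Let $\mathsf T$ map a measure on clients to its image under the tilt to $\theta$. By Lemma 1, for $\Pi$ and for the measures just obtained,

$$\|M_{\mathsf T\Lambda}-M_\Lambda\|\le C'\kappa(\theta)\|\Lambda\| .$$

Start from $\nu_0=M_{\mathsf T\Pi}-M_\Pi$. Given $\nu_j$, represent it as $M_{\Lambda_j^+}-M_{\Lambda_j^-}$, using the positive and negative parts of $\Lambda_j$. Set

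$$\nu_{j+1}=M_{\mathsf T\Lambda_j^-}-M_{\Lambda_j^-}.$$

If $CC'\kappa(\theta)\le\frac12$, then $\|\nu_j\|\le2^{-j}\|\nu_0\|$. So the positive measures $\Lambda^\pm=\sum_j\Lambda_j^\pm$ have mass $O(\kappa(\theta))$. Summing the identities $\nu_j-\nu_{j+1}=M_{\Lambda_j^+}-M_{\mathsf T\Lambda_j^-}$ gives

$$M_{\Pi+\Lambda^+}=M_{\mathsf T(\Pi+\Lambda^-)}.$$

The two mixing measures therefore have equal mass. Normalize them to obtain $\Pi'$ and $\Pi''$. Both tend to $\Pi$ as $\theta\to\theta_0$, because $\kappa(\theta)\to0$ by uniform continuity. ∎

### A.6 Proof of Theorem 4

We first turn each generator $p$, of degree $k'\le k$, into a form. For a tuple $\mathbf u=(u_1,\dots,u_q)$ in $\mathbb R^{q+1}$, define the vector $\chi(\mathbf u)$ by

$$\chi(\mathbf u)^\top u=\det(u,u_1,\dots,u_q).$$

If all $u_j\in H_a$, then $\chi(\mathbf u)=\det(\mathbf u')\,(1,-a)$, where $\mathbf u'$ omits first coordinates. Let $\tilde p$ be the symmetric $k'$-linear form with $\tilde p((1,-a),\dots,(1,-a))=p(a)$. Put

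$$\omega_p(\mathbf u_1,\dots,\mathbf u_{k'})=\tilde p\big(\chi(\mathbf u_1),\dots,\chi(\mathbf u_{k'})\big).$$

When all arguments lie in $H_a$,

$$\omega_p=p(a)\prod_j\det(\mathbf u_j').\tag{12}$$

So $\omega_p\in\Omega_{qk'}$. Call $\det,\omega_{p_1},\dots,\omega_{p_L}$ the **basic forms**.

We also use an elementary fact. If a determinant of independent copies of a random vector vanishes almost surely, the vector lies almost surely in a fixed hyperplane through the origin. Otherwise its support would contain a basis.

**Lemma 3.** *Take a $\theta_0$-client for which the coordinates of $F$ are linearly independent. If $e=t^\top F$ with $t\in\mathcal T_\alpha$, then $\partial_e\omega=0$ for every form in every $\Omega_m$. Conversely, if $\partial_e\omega=0$ almost surely for the basic forms, then $e=t^\top F$ almost surely for some $t\in\mathcal T_\alpha$.*

*Proof.* For $e=t^\top F$, the quantity $\partial_e\omega$ is the derivative at $\alpha$, in direction $t$, of the polynomial

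$$a\mapsto\omega\big((a^\top F(Z_j),F(Z_j))_{j\le m}\big).$$

This polynomial vanishes on $\mathcal A$, so its gradient at $\alpha$ is a combination of the $\nabla p_l(\alpha)$. The first claim follows.

For the converse, $\partial_e\det$ is the determinant with columns $(e(Z_j),F(Z_j))$. The elementary fact and the linear independence of $F$ give $e=t^\top F$ for some $t$. By (12), $\partial_e\omega_p$ is $t^\top\nabla p(\alpha)$ times a product that is nonzero with positive probability. So $t\in\mathcal T_\alpha$. ∎

**Part (a).** A critic of order $m$ is also a critic of each order $n\ge m$, by ignoring the extra records. Its moment function is then the U-statistic of the original one, and $b_f$ is unchanged. By Hoeffding's theorem and Lemma 2, $n\mathbb E_Ph_f^2$ decreases to $\mathbb E_P[\sigma^2b_f^2]$. So $J_n$ is nondecreasing, and

$$\lim_n v^\top J_nv=\sup_{b\in\mathcal B}\big\{2\mathbb E[b\,v^\top D]-\mathbb E[\sigma^2b^2]\big\}.\tag{13}$$

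Here $\mathcal B$ is the linear space of all $b_f$ of all orders, inside the $L^2$ space of $(P,\alpha,Z)$.

Let $\mathcal E$ consist of the square-integrable functions $t(P,\alpha)^\top F(Z)$ with $t(P,\alpha)\in\mathcal T_\alpha$. Lemmas 2 and 3 give $\mathcal E\subset\mathcal B^\perp$.

Conversely, let $e\in\mathcal B^\perp$ and let $\omega\in\Omega_m$ be a basic form. By Lemma 2,

$$\mathbb E[\partial_e\omega\mid Z_1,\dots,Z_m,W_{m+1},\dots,W_n]=0\quad\text{for all }n\ge m.$$

The sequence $W_{m+1},W_{m+2},\dots$ determines $P$ almost surely, and $P$ determines $\alpha$ by Assumption 3. Martingale convergence therefore gives $\partial_e\omega=0$ almost surely. By Lemma 3, $e\in\mathcal E$.

Thus $\mathcal B$ is dense in $\mathcal E^\perp$. Substituting $b'=\sigma b$ shows that (13) is the squared distance from $v^\top D/\sigma$ to $\mathcal E/\sigma$. Minimizing client by client gives $v^\top J_\infty v$.

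**Part (b).** Forms in $\Omega_m$ vanish on $H_a^m$ for all $a\in\bar{\mathcal A}$, since this condition is polynomial in $a$. So the "if" direction follows as in (3).

For "only if", fix $\theta$ with $\mathbb Eh_f(S;\theta)=0$ for all $f$. Let $\omega\in\Omega_m$ be a basic form, so that $2m\le n$. Put $\Phi=\omega(A(W_1;\theta),\dots,A(W_m;\theta))$. For continuous $\varphi$ on $\mathcal Z^m$, pair $\omega$ with the critic function

$$\varphi(Z_1,\dots,Z_m)\ \varphi(Z_{m+1},\dots,Z_{2m})\ \Phi(W_{m+1},\dots,W_{2m}).$$

Then

$$0=\mathbb Eh_f(S;\theta)=\int\big(\mathbb E_P[\varphi\Phi]\big)^2\,d\Pi .$$

A countable dense set of $\varphi$ gives $\mathbb E_P[\Phi\mid Z_1,\dots,Z_m]=0$ for almost every client. For $\omega=\det$, this puts $\mathbb E_P[A(W;\theta)\mid Z]$ in a hyperplane, which by Assumption 3 is some $H_a$. For $\omega=\omega_{p_l}$, (12) and Assumption 3 give $p_l(a)=0$. Hence $a\in\bar{\mathcal A}$.

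Now let $J_nv=0$. Rescaling $f$ in (5) shows that $\mathbb E[v^\top\nabla_\theta h_f]=0$ for all $f$. Repeat the construction with

$$\Phi=v^\top\nabla_\theta\,\omega(A(W_1),\dots,A(W_m)),$$

held fixed inside the critic. By (6), $\partial_{v^\top D}\omega=0$ almost surely for every basic form. Lemma 3 gives $v^\top D=t^\top F$ with $t\in\mathcal T_\alpha$, so $J_\infty v=0$. The reverse inclusion follows from $J_n\preceq J_\infty$.

**Part (c).** Let $Z$ be uniform on $\{1,\dots,q+1\}$, and let

$$\xi=(\xi_0,\dots,\xi_{q+1})=(X_0,\dots,X_q,Y)\in\{\pm1\}^{q+2},\qquad G=\theta X_0+\sum_{j=1}^qa_jX_j .$$

Take $\Theta=[-2,2]$, $\mathcal A=[-2,2]^q$ and $B=2q+3$. For sign vectors $\rho,t\in\{\pm1\}^{q+1}$ define

$$P_{\rho,t}(\xi\mid Z=z)=2^{-q-2}\Big(1+\frac{\rho_z}{4}\,(\xi_{z-1}-t_z\xi_z)\Big).$$

With $\beta=(\beta_0,\dots,\beta_{q+1})=(\theta,\alpha_1,\dots,\alpha_q,-1)$, condition (1) reads $\beta_{z-1}=t_z\beta_z$ for all $z$. Its unique solution has entries $\pm1$ and

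$$\theta=-\prod_zt_z .$$

The same recursion with $\beta_{q+1}=0$ forces $\beta=0$, which gives Assumption 3. Each conditional probability is at least half the uniform one, which gives Assumption 2.

Let $\Pi_\pm$ draw $\rho$ uniformly and, independently, $t$ uniformly subject to $-\prod_zt_z=\pm1$. Condition on $Z_1,\dots,Z_n$. If $n\le2q+1$, some value $z$ occurs at most once. Averaging over $\rho_z$ then removes $t_z$ from the likelihood. The other coordinates of $t$ are independent uniform signs under both populations. Hence $M_{\Pi_+}=M_{\Pi_-}$. ∎
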